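# The Price of Predictability in Distributed Deadline Scheduling: An Exact Frontier for Nested Windows and Near-Tight Bounds in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-stationary Poisson arrivals, a distributed deadline scheduler faces two competing goals: a service capacity with small variance (predictability), and an expected service capacity that is flat over time (stability). Nakahira, Ferragut, and Wierman gave optimality conditions for balancing the two. We ask how much stability must be lost, in the worst case, if the variance may be at most $b>1$ times that of Exact Scheduling. We assume strict demands and deadlines, a finite horizon, and a known arrival intensity. When the service windows are nested, as with a common deadline, we determine the loss exactly for every $b$. For arbitrary windows, we determine it within 10% for the root mean square of the expected capacity and within 21% for its peak. The bounds are asymptotically sharp in two regimes: the mean-square ratio is $1+8/(9b)+O(b^{-2})$ as $b\to\infty$, and the peak ratio is $2\ln\frac1{b-1}+O(1)$ as $b\downarrow1$. Some distributed policy always keeps both the variance and the mean square within a factor $1.78$ of their distributed optima, and a factor $1.71$ is impossible. The lower bounds hold even for centralized policies that know all future arrivals.

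## 1. Introduction

An operator who buys power or computing capacity ahead of time wants to know how much will be used, and wants that amount to change little during the day. The first goal is served by a small variance of the service capacity. The second is served by a flat expected service capacity.

Nakahira, Ferragut, and Wierman [1] studied both goals for distributed policies, in which the service rate of a job does not depend on which other jobs have arrived. They proved that *Exact Scheduling*, which serves each job at a constant rate until its deadline, minimizes the variance under Poisson arrivals. With stationary arrivals, the mean capacity is the same for all policies, so the goals do not conflict. With non-stationary arrivals they do: a flat expected capacity requires jobs to avoid busy periods, and concentrating a job's service raises the variance. Section 5 of [1] illustrates this conflict and derives conditions that Pareto-optimal policies satisfy.

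Those conditions do not say how good a Pareto-optimal policy is. A small increase in variance might always recover almost all the lost stability, or a substantial loss might be unavoidable. This paper gives the limits on what any policy can achieve.

**Contributions of this paper.** We define the *price of predictability* as the worst-case factor lost in stability when the variance is restricted to $b$ times its distributed minimum. Stability is measured by an $L^q$ norm of the expected capacity, with $1<q\le\infty$. The case $q=2$ is the objective of [1], and $q=\infty$ is the peak. Throughout, demands and deadlines are strict, and policies may use the arrival intensity.

For nested windows, we find the price exactly for all $q$ and all $b>1$ (Theorem 1). For arbitrary windows, we give explicit upper and lower bounds that differ by a factor of at most $1.21^{1-1/q}$ and agree to first order in $1/b$ (Theorem 2). For the peak, we find the price up to an additive constant as $b\downarrow1$ (Theorem 3). In both limits, windows that cross asymptotically double the loss. We do not obtain the exact price for arbitrary windows at a fixed $b$.

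The upper bounds are achieved by distributed policies that meet the variance budget job by job. The lower bounds use finitely many job profiles. They hold at every traffic level for distributed policies, and in light traffic for centralized policies with full knowledge of the future.

**Related work.** The expected capacity of a distributed policy is the speed profile of a deterministic speed scaling schedule. Under this correspondence, the most stable policy without rate limits is the YDS schedule, and Exact Scheduling is the Average Rate algorithm, both due to Yao, Demers, and Shenker [2]. They bounded the energy ratio of Average Rate by $2^{q-1}q^q$, which is $8$ for $q=2$. Bansal et al. [3] showed that this is nearly tight for large $q$, and Winschermann et al. [4] extended the bound to job-specific rate limits. These results concern the endpoint $b=1$, which we do not study. Valley-filling algorithms [5] address the other endpoint, with no variance constraint. We know of no earlier bounds that quantify the tradeoff in between. Our question is in the spirit of Stein and Wein [6], who asked when one schedule can be near-optimal for two objectives.

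Several tools are borrowed. Hardy-type and maximal inequalities were used in speed scaling by Bansal, Kimbrel, and Pruhs [7]. Power functions averaged over off-center intervals, which underlie our main example, are the extremal examples of Grafakos and Montgomery-Smith [8] for the uncentered maximal operator. Our upper bound uses quantile maximal functions, as in Strömberg [9], and a classical covering estimate (see [10]). The functional $\Phi_b$ below is, up to sign, a higher-moment risk measure [11].

## 2. Model description

We use the non-stationary model of [1] on a finite horizon $[0,T]$.

*Arrival profiles.* A job profile $j=(a,\sigma,\tau)$ consists of an arrival time $a$, a demand $\sigma$, and a sojourn time $\tau$, with $0<\sigma\le\tau$. Its *window* is $I_j=(a,a+\tau)\subset[0,T]$. Jobs form a Poisson process with a finite, nonzero intensity measure $\Lambda$ on profiles, which we call the *instance*. We allow $\Lambda$ to have atoms. An instance is *nested* if its windows belong to a family in which any two intervals are disjoint or one contains the other. Instances with a common deadline are nested.

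*Service profiles.* A job $k$ is served at a rate $r_k(t)\in[0,1]$ that vanishes outside its window and integrates to its demand. The service capacity is $P(t)=\sum_k r_k(t)$.

A *distributed policy* is a measurable function $v$ that assigns the feasible rate $v(j,t)$ to every job with profile $j$. It may depend on $\Lambda$. A *centralized policy* may choose feasible rates using the entire realization of the arrival process, including its future, and may randomize.

*Design objectives.* By Campbell's theorem, a distributed policy satisfies

$$
m_v(t):=\mathbb E[P(t)]=\int v(j,t)\,\Lambda(dj),\qquad
V(v):=\int_0^T\mathrm{Var}(P(t))\,dt=\iint v(j,t)^2\,dt\,\Lambda(dj).
$$

By the Cauchy–Schwarz inequality, $V$ is minimized by Exact Scheduling [1, Theorem 5], with value

$$
V^*=\int\frac{\sigma^2}{\tau}\,\Lambda(dj).
$$

For $1<q\le\infty$, the stability cost is $\|m_v\|_q$, and $L_q^*$ denotes its infimum over distributed policies. The weighted objective of [1] is, up to the factor $1/T$, equal to $\alpha\|m_v\|_2^2+\beta V(v)$.

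## 3. The price of predictability under non-stationary job arrivals

In this section, we define the price of predictability (Section 3.1) and state our results for nested windows (Section 3.2) and arbitrary windows (Section 3.3). The lower bounds are proved in Section 4 and the upper bounds in Section 5.

### 3.1. Problem formulation

For $b>1$, define

$$
R_q(b)=\sup_\Lambda\ \frac{\inf\{\|m_v\|_q: V(v)\le bV^*\}}{L_q^*},
$$

where the supremum is over all horizons and instances. Let $R_q^{\rm nest}(b)$ be the same supremum over nested instances.

We say that a lower bound $\ell$ *holds for centralized policies* if, for every $\ell'<\ell$, there is an instance on which every centralized policy with $\int\mathrm{Var}(P(t))\,dt\le bV^*$ has $\|\mathbb E[P]\|_q>\ell' L_q^*$.

Throughout, $\gamma=1-1/q\in(0,1]$, so that $1/\gamma$ is the exponent conjugate to $q$. We write $U$ for a uniform random variable on $(0,1)$. For a nonnegative random variable $Y$, let

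$$
\Phi_b(Y)=\inf\big\{\mathbb E[YZ]:\ Z\ge0,\ \mathbb E[Z]=1,\ \mathbb E[Z^2]\le b\big\}.
$$

Think of $Y$ as the price at a uniformly random time in a job's window, and of $Z$ as the job's rate relative to Exact Scheduling. Then $\Phi_b(Y)$ is the least average price the job can pay within its variance budget, ignoring its rate limit.

The functional $\Phi_b$ depends only on the law of $Y$, as one sees by replacing $Z$ with $\mathbb E[Z\mid Y]$. It is monotone and positively homogeneous, and it commutes with adding constants. It is computed by water filling.

**Lemma 1.** *Let $\mu_1=\mathbb E[(\eta-Y)_+]>0$ and $\mu_2=\mathbb E[(\eta-Y)_+^2]$. For $b=\mu_2/\mu_1^2$,*

$$
\Phi_b(Y)=\eta-\mu_2/\mu_1,
$$

*and the infimum is attained by $Z=(\eta-Y)_+/\mu_1$. If $Y$ has no atoms, every $b>1$ arises from some $\eta$.*

*Proof.* Every feasible $Z$ satisfies

$$
\mathbb E[YZ]\ge\eta-\mathbb E[(\eta-Y)_+Z]\ge\eta-\sqrt{b\mu_2}=\eta-\mu_2/\mu_1,
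$$

with equality for the stated $Z$. The ratio $\mu_2/\mu_1^2$ is continuous in $\eta$ and tends to $1$ as $\eta\to\infty$, by bounded convergence of $(1-Y/\eta)_+$. It is at least $1/\mathbb P(Y<\eta)$. If $Y$ has no atoms, this tends to infinity as $\eta$ decreases to the essential infimum of $Y$. ∎

### 3.2. Nested windows

**Theorem 1.** *For every $1<q\le\infty$ and $b>1$,*

$$
R_q^{\rm nest}(b)=\Phi_b(U^{-\gamma}).
$$

*The lower bound holds for centralized policies, even when all jobs have a common deadline.*

Lemma 1 turns this into closed forms. As $\eta$ ranges over $(1,\infty)$, the frontier for $q=2$ is

$$
b=\frac{\eta^2(\eta^2-4\eta+3+2\ln\eta)}{(\eta-1)^4},\qquad
R_2^{\rm nest}(b)=\frac{2\eta(\eta-1-\ln\eta)}{(\eta-1)^2}, \tag{1}
$$

and the frontier for the peak is

$$
b=\frac{\eta^2-1-2\eta\ln\eta}{(\eta-1-\ln\eta)^2},\qquad
R_\infty^{\rm nest}(b)=\frac{\eta\ln\eta-\eta+1}{\eta-1-\ln\eta}. \tag{2}
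$$

No finite variance budget guarantees optimal stability. For $b>4/3$, Appendix A shows that

$$
1+\frac4{9b}\ \le\ R_q^{\rm nest}(b)^{1/\gamma}\ \le\ 1+\frac4{9b-12}. \tag{3}
$$

### 3.3. Arbitrary windows

When windows can cross, a busy period is fed by jobs from both sides. For $c\in[0,1]$, let $Y_c=|X_c|^{-\gamma}$, where $X_c$ is uniform on $(-c,1)$.

**Theorem 2.** *For every $1<q\le\infty$ and $b>1$,*

$$
\sup_{0\le c\le1}\Phi_b(Y_c)\ \le\ R_q(b)\ \le\ \Phi_b\big((2/U-1)^\gamma\big). \tag{4}
$$

*The right side is at most $\big(\frac{1+\sqrt2}2\big)^\gamma$ times the left side. For $b>4/3$,*

$$
1+\frac8{9b+12}\ \le\ R_q(b)^{1/\gamma}\ \le\ 1+\frac8{9b-12}. \tag{5}
$$

*The lower bounds hold for centralized policies.*

For $q=2$, the middle term of (5) is the ratio of mean squares, the stability objective of [1]. Its excess over $1$ is asymptotic to $8/(9b)$, twice the value for nested windows. The same doubling occurs for the peak when the variance budget is small.

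**Theorem 3.** *For every $b>1$,*

$$
2\ln\frac b{b-1}-3\ \le\ R_\infty(b)\ \le\ 2R_\infty^{\rm nest}(b)-1,
$$

*and the lower bound holds for centralized policies. As $b\downarrow1$, we have $R_\infty^{\rm nest}(b)=\ln\frac2{b-1}-1+o(1)$. The two bounds therefore differ by $2\ln2+o(1)$.*

Thus Exact Scheduling has an unbounded peak ratio, but a small variance allowance removes most of the loss. Taking $\eta=18$ in (2) shows that 10% more variance always suffices to bring the expected peak within a factor $4$ of optimal.

Finally, the bounds show how well one policy can serve all weights $(\alpha,\beta)$ at once.

**Corollary 1.** *Every instance has a distributed policy that is within a factor $1.78$ of the distributed minimum of $\alpha\|m_v\|_2^2+\beta V(v)$, simultaneously for all $\alpha,\beta\ge0$. This is false with $1.71$ in place of $1.78$. For nested instances, the best factor lies between $1.520$ and $1.523$.*

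Corollary 1 is proved in Appendix B.

## 4. Performance limits of all policies

We build hard instances from a price function $f$. The benchmark policy serves each job profile in a designated cell of its window. A policy with a variance budget must spread its service and pay a higher average price.

The difficulty is that the budget is shared, so a policy could spend it on the jobs that matter most. We prevent this by making each job's Exact Scheduling rate proportional to the marginal value of its budget.

**Lemma 2.** *Let $f\ge0$ be bounded, have bounded support, and not vanish almost everywhere. Let $C_1,\dots,C_M$ be disjoint intervals, and let $I_i\supset C_i$ be bounded open intervals. Let $F_i$ be the value of $f$ at a uniformly random point of $I_i$, and set*

$$
g=\sum_i\Phi_b(F_i)\,\mathbf 1_{C_i}.
$$

*Then $R_q(b)\ge\|g\|_{1/\gamma}/\|f\|_{1/\gamma}$. This bound holds for centralized policies, on instances whose windows are among the $I_i$, up to a common translation.*

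*Proof.* Write $g_i=\Phi_b(F_i)$ and discard the indices with $g_i=0$. If none remain, there is nothing to prove. Put

$$
s_i=g_i^{1/\gamma-1},\qquad s=\sum_i s_i\mathbf 1_{C_i},\qquad W_i=s_i|C_i|.
$$

This is the equality case of Hölder's inequality:

$$
\sum_iW_ig_i=\|s\|_q\,\|g\|_{1/\gamma}. \tag{6}
$$

The function $x\mapsto\Phi_x(F_i)$ is finite, convex, and nonincreasing on $[1,\infty)$. It therefore has a subgradient $-\kappa_i^0\le0$ at $b$. Fix $\varepsilon>0$ and put $\kappa_i=\kappa_i^0+\varepsilon$. Every square-integrable $Z\ge0$ with mean one then satisfies

$$
\mathbb E[F_iZ]\ \ge\ g_i-\varepsilon b-\kappa_i\big(\mathbb E[Z^2]-b\big). \tag{7}
$$

Let profile $i$ have window $I_i$, sojourn time $\tau_i=|I_i|$, and demand $\sigma_i=\delta\kappa_i\tau_i$. Choose $\delta>0$ small enough that $\sigma_i\le|C_i|$ for all $i$. Let the expected number of jobs with this profile be $n_i=\nu W_i/\sigma_i$, where $\nu>0$ sets the traffic level. Serving profile $i$ at a constant rate on $C_i$ is feasible and gives expected capacity $\nu s$. Hence

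$$
L_q^*\le\nu\|s\|_q. \tag{8}
$$

Consider a distributed policy $v$, with rate $v_i$ for profile $i$. Regard $Z_i=\tau_iv_i/\sigma_i$ as a random variable on $I_i$. Then

$$
\int fm_v=\nu\sum_iW_i\,\mathbb E[F_iZ_i],\qquad
V(v)=\nu\delta\sum_iW_i\kappa_i\,\mathbb E[Z_i^2],\qquad
V^*=\nu\delta\sum_iW_i\kappa_i.
$$

Suppose $V(v)\le b'V^*$. Summing (7) with weights $W_i$ gives

$$
\frac1\nu\int fm_v\ \ge\ \sum_iW_ig_i-\varepsilon b\sum_iW_i-(b'-b)\sum_iW_i\kappa_i.
$$

Combining this with (6), (8), and $\int fm_v\le\|f\|_{1/\gamma}\|m_v\|_q$ yields

$$
\frac{\|m_v\|_q}{L_q^*}\ \ge\ \frac{\|g\|_{1/\gamma}}{\|f\|_{1/\gamma}}
-\frac{\varepsilon b\sum_iW_i+(b'-b)\sum_iW_i\kappa_i}{\|f\|_{1/\gamma}\|s\|_q}. \tag{9}
$$

Taking $b'=b$ and $\varepsilon\to0$ proves the bound for distributed policies, for every $\nu$.

Now consider a centralized policy, and define

$$
v_i(t)=\frac1{n_i}\,\mathbb E\Big[\sum_{k\text{ of profile }i}r_k(t)\Big].
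$$

This is a feasible distributed policy with the same expected capacity. Let $N=\sum_in_i$. The Cauchy–Schwarz inequality gives

$$
\mathbb E[P(t)^2]\ge\mathbb E\Big[\sum_kr_k(t)^2\Big]\ge\sum_in_iv_i(t)^2,
\qquad
\mathbb E[P(t)]^2\le N\sum_in_iv_i(t)^2.
$$

Therefore $\int\mathrm{Var}(P(t))\,dt\ge(1-N)V(v)$. If $N<1$ and the centralized policy meets the budget $bV^*$, then (9) applies with $b'=b/(1-N)$. Letting $\nu\to0$, so that $N\to0$, and then $\varepsilon\to0$ completes the proof. ∎

Our main example has windows of geometrically growing lengths around one busy instant.

*Proof of the lower bounds in Theorem 1 and (4).* Fix $c\in[0,1]$, and let $\eta>1$ be a level that Lemma 1 associates with $Y_c$ and $b$. For $\rho>1$ and an integer $n$, set

$$
f(t)=\min\{|t|^{-\gamma},\eta\}\,\mathbf 1\{|t|\le\rho^n\}.
$$

For $i=1,\dots,n$, use the cells and windows

$$
C_i=(\rho^{i-1},\rho^i),\qquad I_i=(-c\rho^i,\rho^i),
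$$

together with their mirror images about the origin.

On $I_i$ and on its mirror image, $f$ has the law of $\rho^{-i\gamma}\min\{Y_c,\eta\rho^{i\gamma}\}$. Truncating $Y_c$ at a level above $\eta$ does not change $(\eta-Y_c)_+$. Lemma 1 therefore gives $\Phi_b(F_i)=\rho^{-i\gamma}\Phi_b(Y_c)$. It follows that

$$
\|g\|_{1/\gamma}^{1/\gamma}=2n(1-\rho^{-1})\,\Phi_b(Y_c)^{1/\gamma},\qquad
\|f\|_{1/\gamma}^{1/\gamma}=2\big(n\ln\rho+1+\gamma^{-1}\ln\eta\big).
$$

Apply Lemma 2, let $n\to\infty$, and then let $\rho\downarrow1$. This gives the lower bound $\Phi_b(Y_c)$.

For Theorem 1, take $c=0$, so that $Y_c$ has the law of $U^{-\gamma}$, and keep only the negative half-line. Both displayed quantities are halved, and the windows $(-\rho^i,0)$ share a deadline. ∎

For the peak, a different price function gives the correct additive order.

*Proof of the lower bound in Theorem 3.* Let $f=\mathbf 1_{(0,1)}$. On the window $(0,1+z)$, its value $F$ is Bernoulli with mean $1/(1+z)$. Every $Z$ admissible in the definition of $\Phi_b$ has variance at most $b-1$. Hence

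$$
\Phi_b(F)\ \ge\ \mathbb E[F]-\sqrt{(b-1)\mathrm{Var}(F)}=\frac{1-\sqrt{(b-1)z}}{1+z}.
$$

Use the cell $(0,1)$ with itself as window. For $z=\zeta,2\zeta,\dots$ up to $1/(b-1)$, add the cell $(1+z-\zeta,1+z)$ with window $(0,1+z)$, and add its mirror image about $1/2$. Applying Lemma 2 with $\gamma=1$ and letting $\zeta\to0$ gives the lower bound

$$
1+2\int_0^{1/(b-1)}\frac{1-\sqrt{(b-1)z}}{1+z}\,dz\ \ge\ 1+2\ln\frac b{b-1}-4.
$$

The last step uses $\sqrt z/(1+z)\le z^{-1/2}$. ∎

## 5. Distributed policies that balance predictability and stability

Let $d=1$ for nested instances and $d=2$ for arbitrary instances, and define

$$
\varphi(u)=1+d\,\frac{1-u}u .
$$

Thus $\varphi(u)=1/u$ in the first case and $\varphi(u)=2/u-1$ in the second. Let $\mathcal K_b$ be the set of distributed policies that meet the variance budget job by job:

$$
\int v(j,t)^2\,dt\le b\,\frac{\sigma^2}\tau\qquad\text{for }\Lambda\text{-almost every }j.
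$$

Every $v\in\mathcal K_b$ satisfies $V(v)\le bV^*$.

**Proposition 1.** *For every instance, $1<q\le\infty$, and $b>1$, some $v\in\mathcal K_b$ satisfies*

$$
\|m_v\|_q\le\Phi_b\big(\varphi(U)^\gamma\big)\,L_q^*.
$$

This gives the upper bounds in Theorem 1 and (4). It also gives the upper bound in Theorem 3, since $\Phi_b(2/U-1)=2\Phi_b(1/U)-1$.

The proof uses the geometry of the windows only through the following standard estimate. Let $\mathcal I$ be the family of windows of the instance.

**Lemma 3.** *For every measurable $E\subset[0,T]$ and $0<u<1$,*

$$
\Big|E\cup\bigcup\{I\in\mathcal I:|E\cap I|>u|I|\}\Big|\le\varphi(u)\,|E|.
$$

*Proof.* Let $K$ be a compact subset of the union of these intervals, and take a minimal finite subcover. In the nested case its members are disjoint. In general no point lies in three of them, because among three intervals with a common point, one is covered by the other two. Summing over the subcover gives

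$$
|K\setminus E|\le\sum_I|I\setminus E|\le\frac{1-u}u\sum_I|I\cap E|\le d\,\frac{1-u}u\,|E|.
$$

The claim follows by inner regularity. ∎

Next, we show that jobs can respond well to any prices. Each job sorts the times in its window by price and applies one common service shape, clipped to respect its rate limit.

**Lemma 4.** *Let $f\ge0$ be bounded and measurable on $[0,T]$. There are a policy $v\in\mathcal K_b$ and a function $h\ge0$ such that*

$$
\|h\|_{1/\gamma}\le\Phi_b\big(\varphi(U)^\gamma\big)\,\|f\|_{1/\gamma}
\qquad\text{and}\qquad
\int fm_v\le\int hm_w
$$

*for every distributed policy $w$.*

*Proof.* Since $\varphi$ is decreasing, Lemma 1 provides a bounded nondecreasing probability density $p$ on $(0,1)$ with

$$
\int_0^1p^2=b,\qquad\int_0^1p\,\varphi^\gamma=\Phi_b\big(\varphi(U)^\gamma\big).
$$

Let $G(\theta)=\int_0^\theta p$. This function is convex.

*Construction of $h$.* For $\lambda\ge0$, put $E_\lambda=\{f>\lambda\}$ and

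$$
\theta_I(\lambda)=\frac{|E_\lambda\cap I|}{|I|},\qquad
\bar\theta(t,\lambda)=\max\Big\{\mathbf 1_{E_\lambda}(t),\ \sup_{I\in\mathcal I}\mathbf 1_I(t)\,\theta_I(\lambda)\Big\}.
$$

The supremum is jointly lower semicontinuous, so $\bar\theta$ is measurable. It is nonincreasing in $\lambda$. Define

$$
h_u(t)=\int_0^\infty\mathbf 1\{\bar\theta(t,\lambda)>u\}\,d\lambda,\qquad
h(t)=\int_0^\infty G\big(\bar\theta(t,\lambda)\big)\,d\lambda=\int_0^1p(u)\,h_u(t)\,du.
$$

If $h_u(t)>\lambda$, then $\bar\theta(t,\lambda)>u$. Lemma 3 therefore gives $|\{h_u>\lambda\}|\le\varphi(u)|E_\lambda|$, and so

$$
\|h_u\|_{1/\gamma}\le\varphi(u)^\gamma\|f\|_{1/\gamma}.
$$

Minkowski's inequality yields the required bound on $h$.

*Construction of $v$.* For a profile $j=(a,\sigma,\tau)$, let

$$
G_j(\theta)=\max\Big\{G(\theta),\ 1-\frac\tau\sigma(1-\theta)\Big\}.
$$

This function is convex and nondecreasing, with $G_j(0)=0$ and $G_j(1)=1$. Its right derivative $p_j$ is thus a nondecreasing probability density. Because $G_j(1)-G_j(\theta)\le(\tau/\sigma)(1-\theta)$, convexity gives $p_j\le\tau/\sigma$. Integration by parts gives

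$$
\int p^2-\int p_j^2\ \ge\ 2\int p_j\,(p-p_j)=2\int(G_j-G)\,dp_j\ \ge\ 0.
$$

Hence $\int p_j^2\le b$.

Rank the times $t\in I_j$ from most to least expensive:

$$
u_j(t)=\frac1\tau\Big|\{t'\in I_j:\ f(t')>f(t),\text{ or }f(t')=f(t)\text{ and }t'<t\}\Big|.
$$

This function is jointly measurable in $(j,t)$. It maps the uniform law on $I_j$ to the uniform law on $(0,1)$, as in Ryff [12]. Up to null sets, $E_\lambda\cap I_j=\{u_j<\theta_{I_j}(\lambda)\}$. Set

$$
v(j,t)=\frac\sigma\tau\,p_j(u_j(t))\,\mathbf 1_{I_j}(t).
$$

The properties of $p_j$ show that $v$ meets the demand and the rate limit, and that $v\in\mathcal K_b$. Moreover,

$$
\int_{E_\lambda}v(j,t)\,dt=\sigma\,G_j\big(\theta_{I_j}(\lambda)\big). \tag{10}
$$

*Comparison with $w$.* Fix $j$ and $\lambda$, and write $\theta=\theta_{I_j}(\lambda)$. Let $e$ be the fraction of the demand that $w$ serves in $E_\lambda$. Since $w\le1$ and $|I_j\setminus E_\lambda|=\tau(1-\theta)$, we have

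$$
e\ge1-\frac\tau\sigma(1-\theta).
$$

Also, $\bar\theta(\cdot,\lambda)$ equals $1$ on $E_\lambda$ and is at least $\theta$ on $I_j$. Therefore

$$
\frac1\sigma\int w(j,t)\,G\big(\bar\theta(t,\lambda)\big)\,dt
\ \ge\ e+(1-e)G(\theta)\ \ge\ \max\{e,G(\theta)\}\ \ge\ G_j(\theta).
$$

Combine this with (10) and integrate over $\lambda$ to obtain $\int f(t)v(j,t)\,dt\le\int h(t)w(j,t)\,dt$. Integrating over $\Lambda$ completes the proof. ∎

We now apply Lemma 4 with the marginal cost of the best policy in $\mathcal K_b$ as the price.

*Proof of Proposition 1.* The set $\mathcal K_b$ contains Exact Scheduling. It is convex, closed, and bounded in $L^2(\Lambda\times dt)$, hence weakly compact.

Suppose first that $q<\infty$. All expected capacities are bounded by the total mass of $\Lambda$. The map $v\mapsto\|m_v\|_q$ is therefore continuous on $\mathcal K_b$, and it is convex. It is thus weakly lower semicontinuous and has a minimizer $v^{(q)}$.

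Let $m$ be the expected capacity of this minimizer, and put $f=m^{q-1}$. First-order optimality gives $\int fm\le\int fm_v$ for all $v\in\mathcal K_b$. Take $v$ and $h$ from Lemma 4. For every distributed policy $w$,

$$
\|m\|_q^q=\int fm\ \le\ \int fm_v\ \le\ \int hm_w\ \le\ \Phi_b\big(\varphi(U)^\gamma\big)\,\|m\|_q^{q-1}\,\|m_w\|_q.
$$

This proves the claim for finite $q$.

For the peak, note that $\varphi^\gamma\le\varphi$ and $L_q^*\le T^{1/q}L_\infty^*$. For $1<r<q<\infty$, Hölder's inequality then gives

$$
\|m_{v^{(q)}}\|_r\le T^{1/r}\,\Phi_b(\varphi(U))\,L_\infty^*.
$$

Let $v\in\mathcal K_b$ be a weak limit of $v^{(q)}$ along a sequence $q\to\infty$. By weak lower semicontinuity, $v$ satisfies the same inequality for every $r$. Letting $r\to\infty$ finishes the proof. ∎

## 6. Conclusion

Under non-stationary Poisson arrivals, the conflict between predictability and stability is unavoidable but limited. With nested windows, its worst-case size is exactly $\Phi_b(U^{-\gamma})$. With arbitrary windows, both the variance and the mean square can be kept within a factor $1.78$ of their distributed optima. No policy, however well informed, can guarantee $1.71$.

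Two questions remain. The first is to close the gap in (4) at a fixed $b$. The second concerns forecasts. Our policies use the whole intensity measure, as the Pareto-optimal policies of [1] do, and we have not determined the frontier when only the past intensity is known.

## References

1. Y. Nakahira, A. Ferragut, and A. Wierman. Generalized Exact Scheduling: a minimal-variance distributed deadline scheduler. *Operations Research*, doi:10.1287/opre.2021.2232. Numbering follows arXiv:2004.12280.
2. F. Yao, A. Demers, and S. Shenker. A scheduling model for reduced CPU energy. *Proc. FOCS*, 374–382, 1995.
3. N. Bansal, D. P. Bunde, H.-L. Chan, and K. Pruhs. Average rate speed scaling. *Algorithmica* 60, 2011.
4. L. Winschermann, A. Antoniadis, M. E. T. Gerards, G. Hoogsteen, and J. Hurink. Relating electric vehicle charging to speed scaling with job-specific speed limits. arXiv:2309.06174.
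5. L. Gan, U. Topcu, and S. H. Low. Optimal decentralized protocol for electric vehicle charging. *IEEE Transactions on Power Systems* 28, 2013.
6. C. Stein and J. Wein. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. *Operations Research Letters* 21, 1997.
7. N. Bansal, T. Kimbrel, and K. Pruhs. Speed scaling to manage energy and temperature. *Journal of the ACM* 54, 2007.
8. L. Grafakos and S. Montgomery-Smith. Best constants for uncentred maximal functions. *Bulletin of the London Mathematical Society* 29, 1997.
9. J.-O. Strömberg. Bounded mean oscillation with Orlicz norms and duality of Hardy spaces. *Indiana University Mathematics Journal* 28, 1979.
10. P. Hagelstein and I. Parissis. Solyanik estimates in harmonic analysis. In *Special Functions, Partial Differential Equations, and Harmonic Analysis*, Springer, 2014.
11. P. Krokhmal. Higher moment coherent risk measures. *Quantitative Finance* 7, 2007.
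12. J. V. Ryff. Measure preserving transformations and rearrangements. *Journal of Mathematical Analysis and Applications* 31, 1970.

## Appendix A. Proof of the remaining estimates in Section 3

*Closed forms.* Direct integration gives the moments in Lemma 1. For $Y=U^{-1/2}$,

$$
\mu_1=\frac{(\eta-1)^2}\eta,\qquad \mu_2=H(\eta):=\eta^2-4\eta+3+2\ln\eta.
$$

For $Y=U^{-1}$,

$$
\mu_1=\eta-1-\ln\eta,\qquad\mu_2=\eta^2-1-2\eta\ln\eta.
$$

These yield (1) and (2).

In (2), the limit $b\downarrow1$ forces $\eta\to\infty$. Since $\mu_2-\mu_1^2=2\eta-1-(1+\ln\eta)^2$, we have $b-1=(2+o(1))/\eta$. Also $R_\infty^{\rm nest}(b)=\ln\eta-1+o(1)$. This completes the proof of Theorem 3.

*The ratio of the bounds in (4).* The quantile function of $|X_c|$ is

$$
y_c(u)=\max\Big\{\frac{(1+c)u}2,\ (1+c)u-c\Big\},
$$

so we may take $Y_c=y_c(U)^{-\gamma}$. Choose $c=(\sqrt2-1)/2$, for which $c(1+c)=1/4$. On the first branch, $(2/u-1)(1+c)u/2\le1+c$. On the second,

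$$
\Big(\frac2u-1\Big)\big((1+c)u-c\big)=2+3c-\frac{2c}u-(1+c)u\ \le\ 2+3c-\sqrt2=1+c.
$$

Thus $(2/U-1)^\gamma\le(1+c)^\gamma Y_c$, where $1+c=(1+\sqrt2)/2$. The claim follows from the monotonicity and homogeneity of $\Phi_b$.

*Proof of (3) and (5).* Let $\omega=4/(3b)<1$ and $X=\min\{1-U,\omega\}$. Lemma 1 with $\eta=\omega$ has $\mu_1=\omega^2/2$ and $\mu_2=\omega^3/3$. It gives $\Phi_b(X)=\omega/3$, attained by a variable $Z$ supported on $\{U>1-\omega\}$. By Jensen's inequality,

$$
\Phi_b\big(\varphi(U)^\gamma\big)^{1/\gamma}\le\mathbb E[Z\varphi(U)]\le1+\frac{d\,\omega/3}{1-\omega}=1+\frac{4d}{9b-12}.
$$

This proves both upper bounds.

For the lower bounds, let $0\le c\le(1-\omega)/(1+\omega)$. The second branch of $y_c$ then applies on $[1-\omega,1]$, and $y_c$ is increasing, so $y_c(U)\le1-(1+c)X$. Hence $Y_c\ge1+\gamma(1+c)X$. Bernoulli's inequality gives

$$
\Phi_b(Y_c)^{1/\gamma}\ \ge\ 1+\frac{(1+c)\,\omega}3.
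$$

Taking $c=0$ gives (3). Taking $c=(1-\omega)/(1+\omega)$ gives (5). ∎

## Appendix B. Proof of Corollary 1

A policy is within a factor $K$ of optimal for all weights if and only if

$$
V(v)\le KV^*\qquad\text{and}\qquad\|m_v\|_2^2\le K(L_2^*)^2.
$$

Necessity follows from the weights $(0,1)$ and $(1,0)$, and sufficiency follows by addition. It remains to evaluate the bounds at $\gamma=1/2$, using Lemma 1.

For the upper bound in (4), let $Y=(2/U-1)^{1/2}$ and $A=\arctan\eta-\pi/4$. Then

$$
\mu_1=\eta-1-2A,\qquad\mu_2=(\eta-1)^2-4\eta A+2\ln\frac{1+\eta^2}2.
$$

At $\eta=2.27$, we obtain $b\approx1.7745$ and $\Phi_b(Y)^2\approx1.7718$. Both are below $1.78$.

For the lower bound in (4), let $Y=Y_c$ with $\eta\sqrt c\ge1$. Then

$$
\mu_1=\frac{(\eta-1)^2+(\eta\sqrt c-1)^2}{\eta(1+c)},\qquad
\mu_2=\frac{H(\eta)+H(\eta\sqrt c)}{1+c}.
$$

At $\eta=2.18$ and $c=4/9$, we obtain $b\approx1.7142$ and $\Phi_b(Y)^2\approx1.7164$. Both exceed $1.71$.

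For nested instances, (1) at $\eta=2.04$ gives $b\approx1.5208$ and $R_2^{\rm nest}(b)^2\approx1.5220$. Both lie between $1.520$ and $1.523$. ∎
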